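# Latent groups in short panels with an omitted covariate of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Florens and Simoni (2025) find in simulations that a strong omitted covariate hides the latent groups of a Gaussian panel model. We study how well any procedure can recover these groups from $N$ units and a fixed number $T$ of periods. The groups differ in intercept and variance. The omitted term is independent of the groups and the errors, is $q$-dependent over time, and has second moments at most $\tau^2$. Its distribution is otherwise unknown. We show that the groups are identified, up to a common translation, if and only if $T\ge q+2$. For $T\ge q+3$ and at most $K\ge2$ groups, the minimax Wasserstein risk has order $\min\{1,\tau N^{-1/(4K-2)}\}$. For $T=q+2$ and two groups, it has order $\min\{1,\tau N^{-1/14}\}$. One extra period thus lowers the number of units needed for two groups from the seventh to the third power of the signal-to-noise ratio. If $q=0$ and the omitted term also has an unrestricted time-invariant part, the variance groups cannot be recovered from two periods. Their minimax rate is $N^{-1/(4K)}$ with three periods and $N^{-1/(4K-2)}$ with four or more.

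## 1 Introduction

Every panel regression leaves some variables out. When firms or households are sorted into latent groups by the level and volatility of their outcomes, those variables end up in the residuals from which the groups must be learned. The researcher rarely knows their distribution.

Florens and Simoni (2025) model intercepts and error variances as draws from a finite mixing measure. They obtain posterior contraction at the pointwise rate $\sqrt{\log N/N}$ with $T$ fixed. In their Section 6.3 they drop a normal covariate from the fitted model. With three periods, three groups merge into one. With a hundred periods and a moderate signal, the groups reappear at displaced locations. They conclude that a stronger omitted signal calls for more data, and in particular for a longer panel. The evidence is numerical and concerns one procedure.

This paper gives bounds that hold for every procedure. We keep the omitted term independent of the groups, as in that experiment, but let it have any $q$-dependent distribution with second moments at most $\tau^2$. The signal-to-noise ratio (SNR) is then of order $\tau^2$.

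There are four contributions. First, the shortest usable panel is set by the memory of the omitted term, whatever its strength. Exactly $q+2$ periods are needed for identification up to translation, and they give the pointwise rate $N^{-1/2}$. Second, with $q+3$ periods, ignorance of the omitted distribution does not change the minimax order.

Third, and this is the main result, the shortest panel is much less informative. With two groups its minimax rate is exactly $N^{-1/14}$, against $N^{-1/6}$ with one more period. The lower bound comes from an explicit two-group population that is almost indistinguishable from its mirror image. A gap remains for every $K\ge2$: the covariance between intercept and variance is uniformly root-$N$ estimable with $q+3$ periods, but not with $q+2$.

Fourth, for $q=0$ we allow an unrestricted time-invariant omitted term as well, and find the minimax rate for the variance groups for every $K$ and $T$.

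We do not determine the exact minimax exponent for $K\ge3$ and $T=q+2$. For that case we give bounds.

Section 2 presents the model and identification, Section 3 the estimator, and Section 4 the rates. Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related literature

The paper connects two literatures. The first concerns rates for mixtures with a known kernel. Heinrich and Kahn (2018) obtain the minimax rate $N^{-1/(4K-2)}$ under strong identifiability. Wu and Yang (2020) obtain $N^{-1/(4K)}$ for normal location mixtures with unknown common variance. Hardt and Price (2015) obtain $N^{-1/12}$ for two normal components with unequal variances, and arXiv:2612.46005 studies how location-scale rates depend on separation. Hao and Kasahara (2025) show that a second period removes the linear dependence among derivatives that slows down location-scale mixtures. Our rate $N^{-1/14}$ shows that two periods with an unknown omitted term can be worse than one period without it.

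The second literature concerns repeated measurements with unknown errors. The lemma of Kotlarski (1967) requires errors that are independent of each other and of the latent intercept, which fails when the group also determines the variance. Arellano and Bonhomme (2012) use limited serial dependence to identify distributions of random coefficients. Nonparametric mixtures are identified from three conditionally independent measurements under rank conditions, and generally not from two (Hall and Zhou, 2003; Allman, Matias and Rhodes, 2009). Two measurements do reveal the number of linearly independent components (Kasahara and Shimotsu, 2014; Kwon and Mbakop, 2021). In our model they also reveal the weights and the centered atoms.

Several tools are borrowed. Counting zeros of normal mixtures is due to Kalai, Moitra and Valiant (2010). Relating the power of the SNR to the degree of the invariants follows Bandeira, Niles-Weed and Rigollet (2020). The logarithm of our ratio $R^{(2)}$ is analogous to the diastasis of Calabi (1953), and inequality (A.1) is of the type studied by Roytwarf and Yomdin (1997).

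**Notation.** We write $[T]=\{1,\dots,T\}$ and $\iota$ for a vector of ones. The measure $m^\circ$ is $m$ translated to have mean zero. $W_1$ is the Wasserstein distance for the $\ell_1$ norm. Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K$, $T$, $q$ and the set $\Theta$ below.

## 2 The model

We observe independent and identically distributed units $i\in[N]$ with

$$y_{it}=\alpha_i+\sqrt{v_i}\,u_{it}+x_{it},\qquad t\in[T].\tag{2.1}$$

The vectors $\theta_i=(\alpha_i,v_i)$, $u_i\sim\mathcal N(0,I_T)$ and $x_i$ are independent. The law $m$ of $\theta_i$ belongs to the set $\mathcal M_K$ of probability measures with at most $K$ atoms in

$$\Theta=[-L,L]\times[\underline\sigma^2,\overline\sigma^2],\qquad L>0,\quad 0<\underline\sigma^2<\overline\sigma^2.$$

We impose no lower bound on weights or on distances between atoms.

The omitted term $x_i$ has an unknown law $F$ in the class $\mathcal F_q(\tau)$ of laws on $\mathbb R^T$ such that

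$$\mathbf E x_t^2\le\tau^2\quad\text{and}\quad (x_1,\dots,x_t)\ \text{is independent of}\ (x_{t+q+1},\dots,x_T)\quad\text{for all }t.$$

The numbers $q\ge0$ and $\tau\ge1$ are known. Stationarity is not imposed.

A constant or normal noise can be moved between $x_{it}$ and the other terms, so the object of interest is $m^\circ$. The loss $d_\tau(m,\tilde m)$ is the Wasserstein distance between $m^\circ$ and $\tilde m^\circ$ for the cost $|\alpha-\tilde\alpha|+|v-\tilde v|/\tau$. For fixed $\tau$ it is equivalent to $W_1(m^\circ,\tilde m^\circ)$.

**Remark 1.** The model of Florens and Simoni also contains $\gamma y_{i,t-1}+\beta'z_{it}$. Suppose that $(y_{i0},z_i)$ is independent of $(\theta_i,u_i,x_i)$ and has finite second moments, and that $(y_{i0},z_{i1})$ has a nonsingular covariance matrix. The lower bounds of Sections 4.1 and 4.2 carry over, since known slopes reduce that model to (2.1). For fixed $\tau$ and fixed slopes, the upper rates carry over in probability. Indeed, least squares on the first period estimates the slopes at rate $N^{-1/2}$, and using residuals changes the empirical characteristic function below by $O_P(N^{-1/2})$.

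### 2.1 Ratios that do not depend on the omitted term

Put $e_\theta(s)=\exp(\alpha s+vs^2/2)$. For any number of arguments, define

$$M_m(s_1,\dots,s_k)=\int\prod_{l=1}^k e_\theta(s_l)\,m(d\theta)=\exp\kappa(p_1,p_2).$$

Here $p_1=\sum_ls_l$, $p_2=\frac12\sum_ls_l^2$, and $\kappa$ is the cumulant generating function of $m$. The characteristic function of $y_i$ is $\phi(s)=\phi_F(s)M_m(\mathrm is)$. Let

$$R^{(2)}_m(s,t)=\frac{M_m(s,t)}{M_m(s)M_m(t)},\qquad R^{(3)}_m(s_1,s_2,t)=\frac{M_m(s_1,s_2,t)}{M_m(s_1,s_2)M_m(t)}.$$

Both ratios are unchanged when $m$ is translated. If we form the first ratio from $\phi$, using periods $1$ and $q+2$, then $\phi_F$ cancels near the origin. The same holds for the second ratio with periods $1$, $2$ and $q+3$.

### 2.2 Identification

**Proposition 2.1.** *Let $K\ge2$.*

*(i) If $T\le q+1$, neither $m^\circ$ nor the number of groups is identified.*

*(ii) If $m,\tilde m\in\mathcal M_K$ and the Taylor expansions of $R_m^{(2)}$ and $R_{\tilde m}^{(2)}$ at zero agree through total degree $6K-4$, then $m^\circ=\tilde m^\circ$. In particular, $m^\circ$ is identified when $T\ge q+2$.*

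## 3 The estimator

The normal mixture likelihood is misspecified for general $F$, so our upper bounds use a minimum distance estimator. The lower bounds apply to all estimators, including those based on a posterior.

Divide the data by $\tau$. The mixing measure becomes the law $m_\tau$ of $(\alpha/\tau,v/\tau^2)$, which is supported in $\Theta_0=[-L,L]\times[0,\overline\sigma^2]$. Moreover,

$$d_\tau(m,\tilde m)=\tau W_1(m_\tau^\circ,\tilde m_\tau^\circ),\qquad R_{m_\tau}(s)=R_m(s/\tau),\tag{3.1}$$

where $R$ denotes the ratio in use.

The rescaled data have uniformly bounded second moments. Hence there is a fixed closed cube $Q$ around zero on which each characteristic function in the ratio stays in the disc $\{|z-1|\le1/2\}$. Let $\widehat R$ be the ratio formed from empirical characteristic functions, each projected onto this disc. With $\|\cdot\|_Q$ the $L^2(Q)$ norm, define

$$\widehat m_K\in\arg\min_{m\in\mathcal M_K}\|\widehat R-R_{m_\tau}(\mathrm i\,\cdot)\|_Q.\tag{3.2}$$

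**Proposition 3.1.** *For each multi-index $n$ there is $C_n$ such that, for all $N$, $\tau\ge1$, $m\in\mathcal M_K$ and $F\in\mathcal F_q(\tau)$,*

$$\mathbf E\,\big|\partial^n\big(R_{(\widehat m_K)_\tau}-R_{m_\tau}\big)(0)\big|\le C_nN^{-1/2}.$$

Derivatives of every order are thus estimated at the parametric rate, although $F$ may have only two moments.

## 4 Rates of recovery

### 4.1 A fixed group structure

Use $R^{(2)}$. Let $\widehat K$ be the smallest $K$ for which the minimum in (3.2) is at most $N^{-1/4}$, with $\widehat K=1$ if there is none.

**Theorem 4.1.** *Let $T\ge q+2$. Fix $\tau$, $F\in\mathcal F_q(\tau)$ and a measure $m^\star$ on $\Theta$ with exactly $K^\star$ atoms. Then $P(\widehat K=K^\star)\to1$ and $d_\tau(\widehat m_{\widehat K},m^\star)=O_P(N^{-1/2})$.*

The strength of the omitted term determines how many units are needed. The next result makes this precise for groups with a common variance, as in the experiment of Florens and Simoni.

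**Proposition 4.1.** *Let $T\ge q+2$, and let $m^\star$ have exactly $K\ge2$ atoms, all with the same variance. Let $N\to\infty$ and $\tau=\tau_N$. There is a test of $m\in\mathcal M_{K-1}$ against $m=m^\star$ whose errors tend to zero, uniformly in the null measure and in $F$, if and only if $N/\tau^{4K-4}\to\infty$.*

### 4.2 Minimax rates

Define

$$\mathcal R_K(N,\tau)=\inf_{\widehat m}\ \sup_{m\in\mathcal M_K,\ F\in\mathcal F_q(\tau)}\mathbf E\,d_\tau(\widehat m,m).$$

**Theorem 4.2.** *Let $K\ge2$. The following bounds hold uniformly in $N\ge1$ and $\tau\ge1$.*

*(i) If $T\ge q+3$, then $\mathcal R_K(N,\tau)\asymp\min\{1,\tau N^{-1/(4K-2)}\}$.*

*(ii) If $T=q+2$, then*

$$\mathcal R_2(N,\tau)\asymp\min\{1,\tau N^{-1/14}\}.$$

*(iii) If $T=q+2$, there is $\rho_K>0$ such that*

$$\min\{1,\tau N^{-1/\max(14,\,4K-2)}\}\lesssim\mathcal R_K(N,\tau)\lesssim(\tau^{12K-8}/N)^{\rho_K}.$$

*The lower bounds already hold for estimating the centered distribution of the intercepts. When $q=0$ they hold with $x_{it}$ identically distributed over time. The one in (i) holds with $F$ known and normal.*

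The exponent in (ii) comes from the following example. Every centered measure with at most two atoms is the law of $(a\xi,b\xi)$, where $\xi$ takes two values and has mean $0$, variance $1$ and third moment $\lambda$. Then $\xi^2=1+\lambda\xi$. Since $1$ and $\xi$ form an orthonormal basis for functions of $\xi$,

$$R^{(2)}_m(s,t)=1+h(s)h(t),\qquad h(s)=H(as+bs^2/2),\qquad H(\zeta)=\frac{\mathbf E\,\xi e^{\zeta\xi}}{\mathbf E\,e^{\zeta\xi}}.\tag{4.1}$$

Differentiation gives $H'=1+\lambda H-H^2$ and $H(0)=0$.

Take $a=1$, $b=-\lambda$ and $\lambda=\pm\sqrt2$. Solving $h'=(1-\lambda s)(1+\lambda h-h^2)$ term by term gives

$$h(s)=s-s^3+\tfrac45s^5-\tfrac{\lambda}{5}s^6+O(s^7).\tag{4.2}$$

The sign of $\lambda$ therefore first enters $R^{(2)}$ in total degree seven. After a translation of the variances, the two populations are:

| Weight | Variance | Intercept under $m^+$ | Intercept under $m^-$ |
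|---|---|---|---|
| $(3-\sqrt3)/6$ | $2-\sqrt3$ | $(\sqrt3+1)/\sqrt2$ | $-(\sqrt3+1)/\sqrt2$ |
| $(3+\sqrt3)/6$ | $2+\sqrt3$ | $-(\sqrt3-1)/\sqrt2$ | $(\sqrt3-1)/\sqrt2$ |

A small, stable group lies above a large, volatile group in one population and below it in the other. A change in $F$ offsets every difference between their moments through order six. The upper bound in (ii) shows that no two-group configuration is harder, including those with vanishing weights.

The shortest panel is also deficient for larger $K$. Fix $\tau$, and let $\mathcal C_K(N)$ be the minimax mean absolute error for $\operatorname{Cov}_m(\alpha,v)$ over the same class.

**Theorem 4.3.** *Let $K\ge2$, and allow constants to depend on $\tau$. If $T\ge q+3$, then $\mathcal C_K(N)\lesssim N^{-1/2}$. If $T=q+2$, then $\mathcal C_K(N)\gtrsim N^{-3/14}$, and also $\mathcal C_K(N)\gtrsim N^{-3/(4n-2)}$ for each integer $n$ with $3\le n\le\sqrt K$.*

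Thus, with $q+2$ periods, no polynomial rate for this covariance is valid for all $K$.

### 4.3 An omitted covariate with a time-invariant part

Let $q=0$, and add to (2.1) a term $c_i$ with arbitrary distribution and arbitrary dependence on the other variables of unit $i$. This term absorbs the intercepts, so the target becomes the centered law $\nu^\circ$ of $v_i$. Let $\mathcal V_K(N,\tau)$ be its minimax $W_1$ risk over $m\in\mathcal M_K$, $F\in\mathcal F_0(\tau)$ and all such $c_i$.

**Theorem 4.4.** *For $K\ge2$, uniformly in $N\ge1$ and $\tau\ge1$,*

$$\mathcal V_K(N,\tau)\asymp\begin{cases}1,&T\le2,\\ \min\{1,\tau^2N^{-1/(4K)}\},&T=3,\\ \min\{1,\tau^2N^{-1/(4K-2)}\},&T\ge4.\end{cases}$$

With three periods, the variance of $v_i$ is confounded with the fourth cumulant of $x_{it}$. All higher cumulants of $v_i$ remain estimable, and finiteness of the support then determines the missing one.

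## 5 Conclusions

An independent omitted covariate with finite memory does not prevent recovery of the groups from a panel of fixed length. Its memory determines the number of periods needed, and its strength determines the number of units. For two groups, uniform recovery requires $N\gg\mathrm{SNR}^7$ in the shortest identifying panel and $N\gg\mathrm{SNR}^3$ in every longer panel of fixed length. The exact exponent for three or more groups in the shortest panel remains open.

## Appendix: Proofs

### A.1 Results used

**(F1)** A nontrivial real linear combination of $n$ univariate normal densities with distinct variances has at most $2n-2$ zeros (Kalai, Moitra and Valiant, 2010).

**(F2)** Let $\nu,\tilde\nu$ be probability measures on a fixed compact interval, and let $\nu$ have at most $K$ atoms. If their first $2K$ moments differ by at most $\eta$, then $W_1(\nu,\tilde\nu)\lesssim\eta^{1/(2K)}$. If both have at most $K$ atoms and their first $2K-1$ moments differ by at most $\eta$, then $W_1(\nu,\tilde\nu)\lesssim\eta^{1/(2K-1)}$ (Wu and Yang, 2020, Propositions 1 and 2). The second bound also holds in the plane, with mixed moments, because some one-dimensional projection shrinks all distances among the $2K$ atoms by at most a factor depending on $K$ (Doss, Wu, Yang and Zhou, 2023).

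**(F3)** Each point in the closure of a semianalytic set is the starting point of a real-analytic arc that otherwise lies in the set (Łojasiewicz, 1965).

**(F4)** If $f,g\ge0$ are continuous semialgebraic functions on a compact semialgebraic set and $g=0$ implies $f=0$, then $f^k\le Cg$ for some $k\ge1$ and $C$ (Bochnak, Coste and Roy, 1998, Section 2.6).

We also use that the functions $s^le_\theta(s)$ are linearly independent, as their growth at $+\infty$ shows.

### A.2 Identification

**Lemma A.1.** *A real linear combination of at most $n$ functions $e_\theta$ that is $O(s^{2n-1})$ at zero vanishes identically.*

*Proof.* After multiplication by $e^{cs^2}$, the combination is the Laplace transform of a combination $f$ of normal densities. The moments of $f$ vanish through order $2n-2$. By (F1) and a small perturbation of the variances, $f$ changes sign at most $2n-2$ times. Hence $Pf\ge0$ for some nonzero polynomial $P$ of degree at most $2n-2$. Since $\int Pf=0$, we get $f=0$. ∎

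**Proof of Proposition 2.1.** (i) When $T\le q+1$, the independence condition is empty. Take any $m$ supported close to $(0,\underline\sigma^2)$, and $x=0$. The same data distribution arises from the single group $(0,\underline\sigma^2)$ with omitted term $\alpha\iota+\sqrt{v-\underline\sigma^2}\,\tilde u$, where $(\alpha,v)\sim m$ and $\tilde u$ is an independent standard normal vector.

(ii) Write $m=\sum_jw_j\delta_{\theta_j}$ with distinct atoms and positive weights. Put $e_j=e_{\theta_j}$, $M=M_m$ and $\tilde M=M_{\tilde m}$. Let $V$ be the span of the $e_j$, and define $\tilde V$ likewise. We have

$$R^{(2)}_m(s,t)=\sum_jw_j\frac{e_j(s)}{M(s)}\frac{e_j(t)}{M(t)}.$$

By Lemma A.1, the Taylor polynomials of degree $2K-2$ of the $e_j/M$ are linearly independent. For each $j$, some combination of derivatives at zero of order at most $2K-2$ therefore maps $e_j/M$ to $1/w_j$ and the others to zero. Apply it in $t$ to both ratios. This gives $\varphi_j\in\tilde V$ with

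$$\varphi_j(s)=e_j(s)\tilde M(s)/M(s)+O(s^{4K-1}).$$

The function $e_1\varphi_j-e_j\varphi_1$ has at most $2K$ terms and is $O(s^{4K-1})$, so it vanishes. Thus $\chi=\varphi_1/e_1$ is a finite combination of functions $e_\theta$ with $\chi(0)=1$ and $\chi V\subset\tilde V$. By symmetry there is such a $\tilde\chi$ with $\tilde\chi\tilde V\subset V$.

Order the exponents $\theta\in\mathbb R^2$ lexicographically. Largest exponents add under multiplication, and so do smallest ones. Since $\chi\tilde\chi V\subset V$, the largest exponent of $\chi\tilde\chi$ is at most zero and the smallest is at least zero. Hence $\chi$ has a single term, say $\chi=e_\theta$.

Now $\tilde M(s)-e_\theta(s)M(s)=O(s^{4K-1})$. By Lemma A.1 it vanishes, so $\tilde m$ is $m$ translated by $\theta$. ∎

### A.3 General upper bounds

**Proof of Proposition 3.1.** An empirical characteristic function has variance at most $1/N$, and the ratio is Lipschitz in its factors on the disc. Hence $\mathbf E\|\widehat R-R_{m_\tau}(\mathrm i\,\cdot)\|_Q\lesssim N^{-1/2}$. By (3.2), the fitted ratio satisfies the same bound. It remains to show that

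$$|\partial^n(R_m-R_{\tilde m})(0)|\le C_n\|(R_m-R_{\tilde m})(\mathrm i\,\cdot)\|_Q\tag{A.1}$$

for all $m,\tilde m$ with at most $K$ atoms in $\Theta_0$.

Parametrize the pair by its weights and atoms $\vartheta$, which range over a compact polytope. The function $D(s,\vartheta)=(R_m-R_{\tilde m})(\mathrm is)$ is analytic near the product of $Q$ and this polytope. Hence $A(\vartheta)=\|D(\cdot,\vartheta)\|_Q^2$ and $B(\vartheta)=|\partial_s^nD(0,\vartheta)|^2$ are analytic.

If (A.1) fails, the semianalytic set $\{(\vartheta,z):z>0,\ A(\vartheta)<zB(\vartheta)\}$ has a limit point with $z=0$. Take an arc $(\vartheta(\eta),z(\eta))$ as in (F3). Along it $B>0$, so $D(s,\vartheta(\eta))=\eta^kD_1(s,\eta)$ for some $k\ge0$, with $D_1$ analytic and $D_1(\cdot,0)\not\equiv0$. Then $A\ge c\eta^{2k}$ and $B\le C\eta^{2k}$ for small $\eta$. This contradicts $z(\eta)\to0$. ∎

This proof applies to any finite product of powers $\pm1$ of $M_m$ at linear arguments, provided the omitted term cancels from it.

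**Proof of Theorem 4.1.** By Proposition 2.1 and compactness, the ratios generated by $\mathcal M_{K^\star-1}$ stay a positive distance from the true ratio. Hence $P(\widehat K=K^\star)\to1$. For the same reasons, the weights and centered atoms of $\widehat m_{K^\star}$ are consistent after relabeling. The rate follows once the derivative of $R^{(2)}$ with respect to these parameters is shown to be injective.

Let a dot denote differentiation along a path of centered measures, and suppose $\dot R^{(2)}=0$. With $G(s)=\dot M(s)/M(s)$, this means

$$\dot M(s,t)=(G(s)+G(t))M(s,t).$$

Apply in $t$ a combination of derivatives that isolates $e_j$. It follows that $Ge_j$ lies in the span of the $s^le_k(s)$ with $l\le2$, for every $j$.

So $G$ is a finite sum of terms $s^le_\theta(s)$ with $l\le2$, and each exponent $\theta$ that occurs translates the finite support into itself. This forces $\theta=0$. Thus $G$ is a quadratic polynomial with $G(0)=0$, and $\dot\kappa$ is linear in $(p_1,p_2)$. Centering gives $\dot\kappa=0$, that is,

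$$\sum_je^{\alpha_jp_1+v_jp_2}\{\dot w_j+w_j(\dot\alpha_jp_1+\dot v_jp_2)\}=0$$

on an open set of $(p_1,p_2)$. All the parameter derivatives therefore vanish. ∎

**Upper bounds in Theorems 4.2(i) and 4.3.** Let $\kappa$ belong to a centered measure, let subscripts denote its partial derivatives, and compute $p=(p_1,p_2)$ from $(s_1,s_2)$. At $t=0$,

$$\partial_t\log R^{(3)}=\kappa_1(p),\qquad \partial_t^2\log R^{(3)}=\kappa_{11}(p)+\kappa_2(p)-\kappa_{11}(0).$$

The polynomials $p_1,p_2$ are homogeneous and algebraically independent. Each Taylor coefficient of $\kappa_1$, and then of $\kappa_2$, is therefore a fixed finite linear combination of Taylor coefficients of $\log R^{(3)}$.

Consequently each centered moment is a polynomial in finitely many Taylor coefficients of $R^{(3)}$, and these coefficients are uniformly bounded. By Proposition 3.1, each moment of $m_\tau^\circ$ is estimated with mean error $O(N^{-1/2})$. This proves the claim in Theorem 4.3. By (F2), (3.1) and Jensen's inequality, the risk for $d_\tau$ is $O(\tau N^{-1/(4K-2)})$. It is also bounded by a constant. ∎

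**Upper bound in Theorem 4.2(iii).** Let $g(m,\tilde m)$ be the largest difference between Taylor coefficients of the ratios $R^{(2)}$ through degree $6K-4$. Both $g$ and $d_1$ are continuous semialgebraic functions of the weights and atoms. Proposition 2.1 and (F4) give $d_\tau^k\le d_1^k\lesssim g$. By (3.1) and Proposition 3.1, $\mathbf E\,g(\widehat m_K,m)\lesssim\tau^{6K-4}N^{-1/2}$. Jensen's inequality gives the claim with $\rho_K=1/(2k)$. ∎

### A.4 The upper bound for two groups

To cover vanishing weights we enlarge the family (4.1). For $\psi=(a,b,\lambda)$ and $\omega\ge0$, let $H$ solve

$$H'=1+\lambda H-\omega H^2,\qquad H(0)=0.$$

Let $\mathbf h(\psi;\omega)=(h_1,\dots,h_6)$ collect the first six derivatives of $H(as+bs^2/2)$ at $s=0$. This is a polynomial map. Define the compact set

$$\mathcal S=\{(\psi,\omega):a^4+b^2=1,\ \lambda^2+\omega=1,\ \omega\ge0\}.$$

**Lemma A.2.** *There is $c>0$ such that, for all $(\psi,\omega)\in\mathcal S$ and $\tilde\psi\in\mathbb R^3$,*

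$$\|\mathbf h(\tilde\psi;\omega)-\mathbf h(\psi;\omega)\|\ge c\min\{1,\|\tilde\psi-\psi\|\}.$$

*Proof.* The first five derivatives of $H$ at zero are

$$1,\quad\lambda,\quad\lambda^2-2\omega,\quad\lambda^3-8\omega\lambda,\quad\lambda^4-22\omega\lambda^2+16\omega^2.$$

Use the coordinates $(a,P,\lambda)$, where $P=b+\lambda a^2$. The chain rule gives $h_1=a$, $h_2=P$ and

$$\begin{aligned}
h_3&=-2a^3\lambda^2+3aP\lambda-2\omega a^3,\\
h_4&=-2a^4\lambda^3+(3P^2+4\omega a^4)\lambda-12\omega a^2P,\\
h_5&=6a^5\lambda^4-20a^3P\lambda^3+(15aP^2+28\omega a^5)\lambda^2-20\omega a^3P\lambda+16\omega^2a^5-30\omega aP^2.
\end{aligned}$$

*Step 1: injectivity.* Fix $(\psi,\omega)\in\mathcal S$. With $(a,P)$ held fixed, let $\Delta_n$ be the divided difference of $h_n$ between $\lambda$ and a real number $\tilde\lambda$. When $\tilde\lambda=\lambda$, let it be the derivative. We claim that $\Delta_3,\dots,\Delta_6$ cannot all vanish.

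If $a=0$, then $\Delta_4=3P^2=3$. Otherwise rescale $s$ so that $a=1$. The equations $\Delta_3=\Delta_4=0$ give

$$\lambda+\tilde\lambda=\tfrac32P,\qquad \lambda^2+\lambda\tilde\lambda+\tilde\lambda^2=\tfrac32P^2+2\omega.$$

Hence

$$(\lambda-\tilde\lambda)^2=8\omega-\tfrac34P^2,\qquad \lambda^2+\tilde\lambda^2=\tfrac34P^2+4\omega.$$

If $\omega=0$, this forces $P=\lambda=0$, which is impossible on $\mathcal S$. So $\omega>0$. Substitution gives

$$\Delta_5=18\omega P-\tfrac34P^3=P\{(\lambda-\tilde\lambda)^2+10\omega\}.$$

Thus $\Delta_5=0$ implies $P=0$, $\tilde\lambda=-\lambda$ and $\lambda^2=2\omega$. These are the two solutions in (4.2), rescaled by $h\mapsto h(\sqrt\omega\,s)/\sqrt\omega$. Their sixth derivatives are $\mp144\omega^2\lambda$, so $\Delta_6\ne0$.

The claim shows that $\mathbf h(\cdot\,;\omega)$ takes the value $\mathbf h(\psi;\omega)$ only at $\psi$, and that its derivative at $\psi$ is injective.

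*Step 2: uniformity.* If the lemma fails, there is a sequence along which the left side divided by $\min\{1,\|\tilde\psi-\psi\|\}$ tends to zero. We may assume that $(\psi,\omega)$ converges in $\mathcal S$. Then $\mathbf h(\tilde\psi;\omega)$ converges, and $(\tilde a,\tilde P)$ tends to the limit $(a_0,P_0)$ of $(a,P)$.

We show that $\tilde\lambda$ is bounded. Put $X=\tilde a^2\tilde\lambda$. The identity

$$\tilde a\tilde h_3=-2X^2+3\tilde PX-2\omega\tilde a^4$$

shows that $X$ is bounded, which suffices if $a_0\ne0$. If $a_0=0$, then $P_0^2=1$, and every limit point of $X$ is $0$ or $3P_0/2$. Now

$$\tilde h_4+12\omega\tilde a^2\tilde P=\tilde\lambda\,(3\tilde P^2-2X^2+4\omega\tilde a^4).$$

The left side is bounded, and the bracket can only accumulate at $3$ or $-3/2$. So $\tilde\lambda$ is bounded in this case too.

By Step 1, $\tilde\psi$ and $\psi$ have the same limit. Injectivity of the derivative at that limit contradicts the choice of the sequence. ∎

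**Lemma A.3.** *If $m,\tilde m$ have at most two atoms in $\Theta_0$, then*

$$W_1(m^\circ,\tilde m^\circ)^7\lesssim\max_{j,l\le6}\big|\partial_s^j\partial_t^l(R_m^{(2)}-R_{\tilde m}^{(2)})(0)\big|.$$

*Proof.* Represent the measures by $\psi$ and $\tilde\psi$ as in (4.1). Write $\mathbf h=\mathbf h(\psi;1)$, $\tilde{\mathbf h}=\mathbf h(\tilde\psi;1)$ and $W=W_1(m^\circ,\tilde m^\circ)$.

Replacing $\tilde\psi$ by $-\tilde\psi$ keeps the measure and changes the sign of $\tilde{\mathbf h}$. We may thus assume $\langle\mathbf h,\tilde{\mathbf h}\rangle\ge0$. We may also assume that $S:=|a|+|b|$ is positive and at least $|\tilde a|+|\tilde b|$. Then $W\le2S$.

Put $k=\sqrt{\lambda^2+4}$. The variable $\xi$ takes the values $(\lambda\pm k)/2$ with probabilities $\pi_\pm=(1\mp\lambda/k)/2$. In particular $kS$ is the distance between the atoms of $m$, which is bounded. Since $b=h_2-(\lambda a)h_1$, we get $S\lesssim\|\mathbf h\|$. In the Frobenius norm,

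$$\|\mathbf h\mathbf h^\top-\tilde{\mathbf h}\tilde{\mathbf h}^\top\|\ge2^{-1/2}\|\mathbf h+\tilde{\mathbf h}\|\,\|\mathbf h-\tilde{\mathbf h}\|\gtrsim W\|\mathbf h-\tilde{\mathbf h}\|.$$

By (4.1), it remains to prove $W^6\lesssim\|\mathbf h-\tilde{\mathbf h}\|$.

Let $\Lambda=\sqrt{1+\lambda^2}$ and $\varrho=\{(\Lambda a)^4+(\Lambda b)^2\}^{1/4}$. Then $\varrho\lesssim1$ and $S\lesssim\varrho/\Lambda$. Set

$$\psi_*=(\Lambda a/\varrho,\ \Lambda b/\varrho^2,\ \lambda/\Lambda),\qquad\omega=\Lambda^{-2},$$

and define $\tilde\psi_*$ from $\tilde\psi$ with the same $\Lambda$ and $\varrho$. Then $(\psi_*,\omega)\in\mathcal S$, and these parameters generate the functions $\Lambda h(s/\varrho)$ and $\Lambda\tilde h(s/\varrho)$. With $\delta=\min\{1/2,\|\psi_*-\tilde\psi_*\|\}$, Lemma A.2 gives

$$\|\mathbf h-\tilde{\mathbf h}\|\gtrsim\varrho^6\delta/\Lambda.\tag{A.2}$$

We claim that $W\lesssim\varrho\delta/\Lambda$. If $\delta=1/2$, this follows from $W\le2S$. Otherwise $|a-\tilde a|+|b-\tilde b|\lesssim\varrho\delta/\Lambda$ and $|\lambda-\tilde\lambda|\le\Lambda\delta$.

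As $\lambda$ varies, the two values of $\xi$ move at speeds $\pi_\mp$, and their probabilities change at speed $2/k^3$. The law of $\xi$ therefore moves in $W_1$ at speed at most $2\pi_+\pi_-+2/k^2=4/k^2$. Between $\lambda$ and $\tilde\lambda$ we have $k\ge\Lambda/2$, so the laws of $\xi$ and $\tilde\xi$ are within $16\delta$. Hence

$$W\le16S\delta+|a-\tilde a|+|b-\tilde b|\lesssim\varrho\delta/\Lambda.$$

Since $\delta/\Lambda\le1$, the claim and (A.2) give $W^6\lesssim\|\mathbf h-\tilde{\mathbf h}\|$. ∎

The upper bound in Theorem 4.2(ii) follows from Lemma A.3, Proposition 3.1, (3.1) and Jensen's inequality.

### A.5 Lower bounds

The first lemma is the standard moment-matching bound (see Wu and Yang, 2020).

**Lemma A.4.** *Let $U^0,U^1$ be sub-Gaussian vectors with equal moments through order $r-1\ge1$, and let $Z$ be an independent standard normal vector. As $\delta\to0$, the $\chi^2$ divergence between the laws of $Z+\delta U^1$ and $Z+\delta U^0$ is $O(\delta^{2r})$.*

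*Proof.* Subtract the common mean. Let $\ell_j$ be the density of $Z+\delta U^j$ relative to the law of $Z$. Jensen's inequality gives $\ell_0\ge\exp(-\delta^2\mathbf E\|U^0\|^2/2)$. The Hermite expansion gives

$$\mathbf E(\ell_1(Z)-\ell_0(Z))^2=\sum_{n\ge r}\frac{\delta^{2n}}{n!}\big\|\mathbf E(U^1)^{\otimes n}-\mathbf E(U^0)^{\otimes n}\big\|^2\le\sum_{n\ge r}(C\delta^2)^n.\qquad∎$$

**Lemma A.5.** *Let $g$ be a real polynomial on $\mathbb R^k$ of degree at most $d$, with $g(0)=0$. There are bounded random vectors $X^0,X^1$ whose cumulant generating functions satisfy $C_1-C_0=g+O(\|s\|^{d+1})$. If $k\ge2$ and $g(s,0,\dots,0,t)$ has no mixed terms, both vectors can be chosen with independent first and last coordinates.*

*Proof.* Let $C$ be the cumulant generating function of the uniform law on $[-1,1]^k$, and let $P_j$, $j\in\{0,1,\dots\}^k$, be its orthonormal product Legendre polynomials. For an integer $n$, let $\mathcal L$ be the linear functional on polynomials whose moments are the derivatives of $\exp(C+g/n)$ at zero. The function

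$$f=\sum_{j\in\{0,\dots,d\}^k}\mathcal L(P_j)P_j$$

has mean one and tends uniformly to one as $n\to\infty$. For large $n$ it is thus a density relative to the uniform law. Its moments agree with $\mathcal L$ through order $d$.

If $g(s,0,\dots,0,t)$ has no mixed terms, then $\mathcal L$ factorizes on polynomials in the first and last coordinates. So does the corresponding marginal of $f$.

Let $X^1$ be a sum of $n$ independent draws from $f$, and $X^0$ a sum of $n$ independent uniform draws. ∎

**The two-point construction.** Call $(m^0,m^1)$ an *$r$-pair* if both measures have at most $K$ atoms in $\mathbb R\times[0,\infty)$ and there are bounded $q$-dependent vectors $X^0,X^1$ such that

$$U^j=\alpha\iota+\sqrt v\,u+X^j,\qquad(\alpha,v)\sim m^j,$$

have equal moments through order $r-1$. Given an $r$-pair, put

$$\epsilon=c\min\{1,\tau N^{-1/(2r)}\}.$$

Let $m^j_\epsilon$ be the law of $(\epsilon\alpha,\ \underline\sigma^2+\epsilon^2v)$, and take the omitted term to be $\epsilon X^j$ plus independent $\mathcal N(0,\tau^2I_T/4)$ noise. For small $c$ these choices lie in $\mathcal M_K$ and $\mathcal F_q(\tau)$.

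One unit then has the law of $\epsilon U^j+(\underline\sigma^2+\tau^2/4)^{1/2}Z$. By Lemma A.4, the Kullback–Leibler divergence between the two samples is at most $CN(\epsilon/\tau)^{2r}\le Cc^{2r}$. For small $c$ their total variation distance is at most $1/2$. By Le Cam's lemma, the minimax risk is at least one quarter of the distance between the two target values.

When $T=q+2$, we have the following criterion.

> (∗) Two such measures form an $r$-pair whenever their ratios $R^{(2)}$ agree through degree $r-1$.

To see this, let $g$ be the Taylor polynomial of degree $r-1$ of $\log M_{m^0}-\log M_{m^1}$ on $\mathbb R^T$. The hypothesis says that $g(s,0,\dots,0,t)$ has no mixed terms. For $T=q+2$, $q$-dependence only requires independence of the first and last coordinates. Lemma A.5 therefore supplies $X^0$ and $X^1$. If $q=0$, symmetry of $g$ makes their coordinates identically distributed.

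**Lower bounds in Theorem 4.2.** Let $\beta^0$ and $\beta^1$ be the $\mathrm{Binomial}(2K-1,1/2)$ law conditioned on even and on odd values. Each has $K$ atoms. Their moments agree through order $2K-2$, because a finite difference of order $2K-1$ annihilates polynomials of lower degree.

Taking $\alpha\sim\beta^j$, $v=0$ and $X^j=0$ gives a $(2K-1)$-pair for every $T$. For $T=q+2$, (4.2) and (∗) show that $(m^+,m^-)$ is a $7$-pair. In both cases the centered intercept laws differ, so $d_\tau(m_\epsilon^0,m_\epsilon^1)\gtrsim\epsilon$. This proves all three lower bounds. ∎

**Lower bounds in Theorem 4.3.** Under $m^\pm_\epsilon$ the covariance is $\mp\sqrt2\,\epsilon^3$. With $r=7$ this gives $N^{-3/14}$.

For the second bound, use the two-variable identity

$$s^3+t^3=3p_1p_2-\tfrac12p_1^3.$$

By Lemma A.5 there are compactly supported laws of $(\alpha,v)$ whose cumulant generating functions differ by $3p_1p_2-p_1^3/2$ through order $2n-2$. Their covariances differ by $3$. By the identity, their ratios $R^{(2)}$ agree through degree $2n-2$.

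The covariance and these Taylor coefficients depend only on the moments of $\alpha^jv^l$ with $j+2l\le2n-2$. There are $n^2$ such monomials, including the constant. By Carathéodory's theorem, each law can be replaced by one with at most $n^2$ atoms and the same moments. Translate so that $v\ge0$. By (∗) we obtain a $(2n-1)$-pair, whose rescaled covariances differ by $3\epsilon^3\asymp N^{-3/(4n-2)}$. ∎

**Proof of Proposition 4.1.** Consider the matrix $(\partial_s^j\partial_t^lR_m^{(2)}(0))_{0\le j,l<K}$. The expansion of $R^{(2)}$ in Section A.2 shows that it is singular on $\mathcal M_{K-1}$. At $m^\star$ it is nonsingular, because the functions $e_j/M$ are a common nonvanishing factor times $e^{\alpha_js}$ with distinct $\alpha_j$.

By Proposition 3.1 and (3.1), its entries are estimated with error $O(\tau^{2K-2}N^{-1/2})$. Thresholding the fitted determinant gives a uniformly consistent test if $N/\tau^{4K-4}\to\infty$.

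Conversely, suppose that $N/\tau^{4K-4}$ is bounded along a subsequence, so that $\tau\to\infty$ there. Replace the intercept law of $m^\star$ by its $(K-1)$-point Gauss quadrature. This law is supported in $[-L,L]$ and has the same moments through order $2K-3$. Take $F=\mathcal N(0,\tau^2I_T)$. By Lemma A.4, the $\chi^2$ divergence between the two samples stays bounded, which excludes a consistent test. ∎

### A.6 Proof of Theorem 4.4

On the hyperplane $\sum_ts_t=0$, both $\alpha_i$ and $c_i$ disappear from the characteristic function. There $M_m(s)=\exp\kappa(\|s\|^2/2)$, where $\kappa$ now denotes the cumulant generating function of $v$.

**Upper bounds.** Rescale as in Section 3. The loss is $\tau^2$ times the rescaled loss, and it is bounded by a constant. This settles $T\le2$.

For $T\ge4$, use the ratio $M(s,-s,t,-t)/\{M(s,-s)M(t,-t)\}$, from which $F$ cancels. Its logarithm is $\kappa(s^2+t^2)-\kappa(s^2)-\kappa(t^2)$, whose coefficients give every cumulant of order at least two. Proposition 3.1 and (F2) give the stated rate.

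For $T=3$, let $d_1=(0,1,-1)$, $d_2=(-1,0,1)$ and $d_3=(1,-1,0)$. For $s$ in the hyperplane and $z\in\mathbb R^3$, use

$$R(s,z)=\prod_{I\subset[3]}M\Big(s+\sum_{t\in I}z_td_t\Big)^{(-1)^{3-|I|}}.$$

The characteristic function of $x_t$ cancels, because the $t$-th coordinate of $d_t$ is zero. Since $d_j^\top d_l=-1$ for $j\ne l$ and $d_1+d_2+d_3=0$,

$$\partial_{z_1}\partial_{z_2}\partial_{z_3}\log R(s,0)=\kappa'''(\|s\|^2/2)\prod_{t=1}^3d_t^\top s.$$

By Proposition 3.1, every cumulant of order at least three is estimated at rate $N^{-1/2}$.

We finish with the argument of Wu and Yang (2020) for an unknown variance. Let $\nu,\tilde\nu$ be centered, with at most $K$ atoms each, and let their cumulants of orders $3,\dots,2K$ differ by at most $\eta$. Assume that $\omega=\operatorname{Var}(\nu)-\operatorname{Var}(\tilde\nu)\ge0$.

Let $\zeta$ be a bounded variable with the first $2K$ standard normal moments, and let $\mu$ be the convolution of $\tilde\nu$ with the law of $\sqrt\omega\,\zeta$. The first $2K$ moments of $\mu$ and $\nu$ differ by $O(\eta)$. Take a monic polynomial $P$ of degree $K$ whose roots are the atoms of $\nu$, repeated if necessary. Its Hermite expansion gives

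$$K!\,\omega^K\le\int P^2d\mu\lesssim\eta.$$

By (F2), $W_1(\nu,\tilde\nu)\le W_1(\nu,\mu)+\sqrt\omega\lesssim\eta^{1/(2K)}$. Jensen's inequality gives the stated rate.

**Lower bounds.** Take $\alpha=0$ and an independent $c_i\sim\mathcal N(0,A^2)$. As $A\to\infty$, the joint law of a unit's time average and its deviations from that average approaches, in total variation, the product of $\mathcal N(0,A^2)$ and the law of the deviations. It therefore suffices to carry out the two-point construction in the hyperplane.

For $T\ge4$, take $v\sim\beta^j$ and $X^j=0$. The moments of $U^0$ and $U^1$ agree through order $4K-3$. So $r=4K-2$, and the loss has order $\epsilon^2\asymp\min\{1,\tau^2N^{-1/(4K-2)}\}$.

For $T=3$, let $\nu^0$ be the $K$-point Gauss quadrature of $\mathcal N(0,1)$, translated to the positive half-line. Let $\nu^1$ be the point mass at its mean. The functions $\kappa(\|s\|^2/2)$ then differ by $\|s\|^4/8+O(\|s\|^{4K})$. On $s_1+s_2+s_3=0$,

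$$\|s\|^4=2(s_1^4+s_2^4+s_3^4).$$

By Lemma A.5 with $k=1$, choose $X^0,X^1$ with independent, identically distributed coordinates and equal cumulants through order $4K-1$, except that the fourth cumulant under $X^1$ is larger by $6$. This offsets the quartic term. So $r=4K$, and the loss has order $\epsilon^2\asymp\min\{1,\tau^2N^{-1/(4K)}\}$.

For $T=2$, let $B$ be a fair Bernoulli variable and $\epsilon>0$ a small constant. The difference $y_2-y_1$ has the same law under $v=\underline\sigma^2+\epsilon B$, $x=0$ as under $v=\underline\sigma^2$, $x=(0,\sqrt{2\epsilon B}\,Z)$ with $Z$ standard normal. The risk is thus bounded away from zero. The same bound follows for $T=1$. ∎
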